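# A Short Proof of the Reduction from Encrypted to Plaintext Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a power of two and $q$ be odd. Bae, Cheon, Hanrot, Park and Stehlé proved that multiplying two $N\times N$ matrices, encrypted column by column in RLWE ciphertexts of degree $N$ and modulus $q$, reduces to four plaintext matrix products modulo $q$ and $\widetilde O(N^2)$ further operations. Most of their proof concerns the transposition of an encrypted matrix, which combines a trace formula with a separate fast summation algorithm.

We replace both by one elementary induction, which halves the period of a public sequence until the sequence is its own encryption. We obtain the same reduction, with an explicit error bound. Besides the relinearization key, it needs only $\log N$ of the $N-1$ automorphism keys of the original statement. Each transposition then makes $\frac N2\log N$ key switchings, or $N-1$ if all the keys are available.

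**Keywords:** Homomorphic encryption, CKKS, matrix-matrix product, ciphertext matrix transpose.

## 1 Introduction

We study the following problem: from encryptions of two matrices, compute an encryption of their product in the same format. Each column is stored in the coefficients of one RLWE ciphertext of degree $N$, as in the CKKS scheme [CKKS17]. An encryption of $\mathbf M$ is then a pair of matrices such that $\mathbf S\mathbf A+\mathbf B=\mathbf M \bmod q$, where $\mathbf S$ is the matrix of multiplication by the secret key. Two cases must be distinguished.

- **Ciphertext-plaintext multiplication (CP-MM).** For a public $\mathbf U$, the identity $\mathbf M\mathbf U=\mathbf S(\mathbf A\mathbf U)+\mathbf B\mathbf U$ already gives a reduction to two modular plaintext products (Mod-PP-MM) [LZ22, BCH+24].
- **Ciphertext-ciphertext multiplication (CC-MM).** In $(\mathbf S\mathbf A+\mathbf B)(\mathbf S\mathbf A'+\mathbf B')$, the secret appears between public matrices. Moving it requires a *ciphertext matrix transpose* (C-MT), which converts between row-wise and column-wise encryptions.

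Extending [Par25], Bae et al. [BCH+26, Theorem 8] reduce CC-MM in dimension $N$, for $q$ coprime with $N$, to four Mod-PP-MM's, three C-MT's and $\widetilde O(N^2)$ operations. They also show that a C-MT costs $\widetilde O(N^2)$ operations [BCH+26, Theorems 2 and 3]. This reduction, including the cost of C-MT, is the subject of the present paper.

### 1.1 Contributions

We prove the reduction under its original hypotheses: $N$ is a power of two, $q$ is odd, and automorphism and relinearization keys are given (Theorems 1 and 2). The proof relies only on ordinary key switching and rescaling, both recalled in Section 2.

The new part is the C-MT algorithm and its proof. The argument of [BCH+26] expresses coefficients as traces and reorders a double sum over the Galois group. It then evaluates the resulting sums with an algorithm called Tweak, whose correctness takes two nested inductions and whose cost takes a third. Lemma 1 below replaces all of this. The step from C-MT to CC-MM is that of [Par25, BCH+26], to which we add an error bound.

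The simplification concerns the proof. We report no implementation and claim no speed-up.

### 1.2 Technical overview

A C-MT must rewrite $\mathbf A\mathbf S^t$, for a public $\mathbf A$, in the form $\mathbf S\mathbf A^*+\mathbf B^*$. Extend the columns of $\mathbf A$ to a sequence $(c_j)_{j\in\mathbb Z}$ of ring elements. The columns of $\mathbf A\mathbf S^t$ are then the sums $\sum_i s_ic_{j-i}$, where the $s_i$ are the coefficients of the secret key $s$.

If the sequence $X^jc_j$ is constant, such a sum equals $s\cdot c_j$, and $(c_j,0)$ already encrypts it. In general, $X^jc_j$ has period $N$. We split $c$ as $u+\sigma(v)$, where $\sigma$ is a ring automorphism and $u,v$ have half the period. Since the $s_i$ are integers, the sums split in the same way, and $\sigma$ can be applied homomorphically. After $\log N$ halvings, only the trivial case remains.

### 1.3 Related works

Cheon, Kang and Lee [CKL25] extend the reductions of [BCH+24, Par25] to batches of smaller matrices.

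Gentry and Lee [GL25] obtain a reduction to four products for a different scheme, built on a multivariate ring (see also [CGK+26]). They express the matrix product as a trace, and transpose by exchanging two variables and switching keys in the larger ring. Our view of C-MT as a convolution with the secret comes from that approach. Adapted to our ring, their transposition is also short to describe: it is a fast convolution with encryptions of the $N$ coefficients of $s$. It therefore needs a dedicated key, which the theorem of [BCH+26] does not provide, and a fast multiplication algorithm in the larger ring. Our recursion needs neither.

| C-MT | Tools beyond ordinary key switching | Evaluation keys |
|---|---|---|
| [Par25, BCH+26] | trace formula, Tweak | $N-1$ automorphism keys |
| [GL25], adapted | key switching and fast products in a bivariate ring | dedicated key of $N$ ciphertexts |
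| Section 3 | one induction | $\log N$ automorphism keys |

*Table 1. Ingredients of the three approaches.*

The splitting step is the butterfly of the fast Fourier transform [CT65], with powers of $X$ as roots of unity as in [Nus80]. Recursions along the automorphisms $X\mapsto X^{2^\ell+1}$ are used for query expansion in [ACLS18] and for packing LWE ciphertexts in [CDKS21]. Dividing by powers of two before errors are introduced is also an idea of [CDKS21]. Finally, a count of $\log N$ keys could be obtained from [Par25] by composing automorphisms. Here it comes with the proof.

## 2 Preliminaries

Throughout, $N\ge2$ is a power of two and $q$ is coprime with $N$, that is, odd. We write $\mathcal R=\mathbb Z[X]/(X^N+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. For odd $k$, we let $\sigma_k$ be the automorphism $f(X)\mapsto f(X^k)$. The notation $\|\cdot\|$ stands for the largest absolute value of a coefficient or entry. Automorphisms and multiplications by powers of $X$ permute coefficients up to sign, so they preserve $\|\cdot\|$ and cost $O(N)$ operations. Logarithms are in base 2, and $\widetilde O$ hides powers of $\log N$.

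### 2.1 RLWE ciphertext formats

The secret key is $s=\sum_{0\le i<N}s_iX^i\in\mathcal R$, and we set $h=\sum_i|s_i|$. A pair $(a,b)\in\mathcal R_q^2$ *encrypts* $\mu\in\mathcal R_q$ *with error at most* $\eta$ if $sa+b=\mu+e \bmod q$ for some $e\in\mathcal R$ with $\|e\|\le\eta$. We do not require $\mu$ to be small.

We identify elements of $\mathcal R$ with their coefficient vectors. The matrix $\mathbf S$ of multiplication by $s$ has entries

$$
\mathbf S_{j,l}=s_{j-l}\ \text{ if } l\le j,\qquad \mathbf S_{j,l}=-s_{N+j-l}\ \text{ if } l>j. \tag{1}
$$

In particular, $\|\mathbf S\mathbf E\|\le h\|\mathbf E\|$ for all $\mathbf E$. A pair of matrices $(\mathbf A,\mathbf B)$ is a *column-wise* encryption of $\mathbf S\mathbf A+\mathbf B$ and a *row-wise* encryption of $\mathbf A\mathbf S^t+\mathbf B$.

### 2.2 Homomorphic operations

Ciphertexts are added, and multiplied by powers of $X$, componentwise. We use three other standard operations [GHS12, CKKS17].

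- $\mathsf{KeySwitch}_t(c)$ takes $c\in\mathcal R_q$ and returns an encryption of $t\cdot c$. It uses a key $(\alpha,\beta)$ such that $s\alpha+\beta=pt+e \bmod pq$, where $p\approx q$ is an auxiliary modulus and $e$ is small. It lifts $c$ to $\mathcal R$ with $\|c\|\le q/2$ and outputs $(\lfloor c\alpha/p\rceil,\lfloor c\beta/p\rceil)$. Multiplying the key equation by $c/p$ shows that the error is at most $\frac{h+1}2+\frac{Nq\|e\|}{2p}$. The key for $t=s^2$ is the *relinearization key*.
- $\mathsf{Aut}_k(a,b)=\mathsf{KeySwitch}_{\sigma_k(s)}(\sigma_k(a))+(0,\sigma_k(b))$ encrypts $\sigma_k(sa+b)$. Its key is the *automorphism key* for $\sigma_k$.
- $\mathsf{Rescale}(a,b)=(\lfloor a/\Delta\rceil,\lfloor b/\Delta\rceil)$, for a divisor $\Delta$ of $q$, divides both the decrypted value and the modulus by $\Delta$. Rounding adds an error of at most $(h+1)/2$.

We let $\varepsilon$ bound the error of all key switchings. Costs count arithmetic operations on integers of $O(\log q)$ bits. A key switching is dominated by two polynomial products, so it costs $\widetilde O(N)$ operations [CK91].

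## 3 Ciphertext matrix transpose

### 3.1 Convolution with the secret key

For a sequence $c=(c_j)_{j\in\mathbb Z}$ in $\mathcal R_q$, define

$$
(s*c)_j=\sum_{0\le i<N}s_i\,c_{j-i}.
$$

We call $c$ *$m$-twisted* if $X^mc_{j+m}=c_j$ for all $j$. Every tuple $(c_0,\dots,c_{m-1})$ has a unique $m$-twisted extension.

> **Algorithm 1** $\mathsf{Conv}$
>
> **Require:** The terms $c_0,\dots,c_{m-1}$ of an $m$-twisted sequence $c$, where $m\mid N$.
>
> **Require:** Automorphism keys for $\sigma_{2^\ell+1}$, $1\le\ell\le\log N$.
>
> **Ensure:** Encryptions $\mathsf{ct}_j$ of $(s*c)_j$, $0\le j<m$.
>
> 1. If $m=1$, return $(c_0,0)$.
> 2. $n\leftarrow m/2$; $\ k\leftarrow 1+N/n$.
> 3. For $0\le j<n$: $\ u_j\leftarrow\frac12(c_j+X^nc_{j+n})$; $\ v_j\leftarrow\sigma_k^{-1}\big(\frac12(c_j-X^nc_{j+n})\big)$.
> 4. $(\mathsf x_j)_j\leftarrow\mathsf{Conv}(u_0,\dots,u_{n-1})$; $\ (\mathsf y_j)_j\leftarrow\mathsf{Conv}(v_0,\dots,v_{n-1})$.
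> 5. For $0\le j<n$: $\ \mathsf z_j\leftarrow\mathsf{Aut}_k(\mathsf y_j)$; $\ \mathsf{ct}_j\leftarrow\mathsf x_j+\mathsf z_j$; $\ \mathsf{ct}_{j+n}\leftarrow X^{-n}(\mathsf x_j-\mathsf z_j)$.
> 6. Return $(\mathsf{ct}_j)_{0\le j<m}$.

The divisions in Step 3 are taken modulo the odd integer $q$. They act on public data only, never on an error term.

**Lemma 1.** *Algorithm 1 is correct, with error at most $(m-1)\varepsilon$. It makes $\frac m2\log m$ key switchings and $O(mN\log m)$ other operations.*

*Proof.* We argue by induction on $m$. If $m=1$, then $c_{-i}=X^ic_0$. Hence $(s*c)_0=s\cdot c_0$, which $(c_0,0)$ encrypts without error.

Let $m=2n$ and $\sigma=\sigma_k$. The index $k$ is odd because $n\le N/2$, and $\sigma(X^n)=X^{n+N}=-X^n$. Use the formulas of Step 3 to define $u_j$ and $v_j$ for all $j\in\mathbb Z$. Then

$$
c_j=u_j+\sigma(v_j),\qquad X^nc_{j+n}=u_j-\sigma(v_j). \tag{2}
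$$

As $c$ is $2n$-twisted, replacing $j$ by $j+n$ and multiplying by $X^n$ exchanges $c_j$ and $X^nc_{j+n}$. This fixes their sum and negates their difference, so

$$
X^nu_{j+n}=u_j,\qquad \sigma(X^nv_{j+n})=-X^n\sigma(v_{j+n})=\sigma(v_j).
$$

Thus $u$ and $v$ are $n$-twisted. By induction, $\mathsf x_j$ and $\mathsf y_j$ encrypt $(s*u)_j$ and $(s*v)_j$ with error at most $(n-1)\varepsilon$.

The $s_i$ are integers, so they commute with $\sigma$. Writing (2) at index $j-i$, multiplying by $s_i$ and summing over $i$ gives

$$
(s*c)_j=(s*u)_j+\sigma\big((s*v)_j\big),\qquad X^n(s*c)_{j+n}=(s*u)_j-\sigma\big((s*v)_j\big).
$$

Step 5 evaluates these two identities on ciphertexts, with error at most $2(n-1)\varepsilon+\varepsilon=(m-1)\varepsilon$.

For the cost, each of the $\log m$ levels of the recursion makes $m/2$ key switchings and $O(mN)$ other operations. ∎

### 3.2 The C-MT algorithm

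Let $\mathbf A,\mathbf B\in\mathbb Z_q^{N\times N}$. Run $\mathsf{Conv}$ on the $N$ columns of $\mathbf A$, and arrange the resulting ciphertexts as the columns of a pair $(\mathbf A_0,\mathbf B_0)$. We define $\mathsf{CMT}(\mathbf A,\mathbf B)=(\mathbf A_0,\mathbf B_0+\mathbf B)$.

**Theorem 1.** *Let $N\ge 2$ be a power of two and $q$ be odd. Given the keys of Algorithm 1, the pair $(\mathbf A^*,\mathbf B^*)=\mathsf{CMT}(\mathbf A,\mathbf B)$ is computed in $\widetilde O(N^2)$ operations and satisfies*

$$
\mathbf S\mathbf A^*+\mathbf B^*=\mathbf A\mathbf S^t+\mathbf B+\mathbf E \bmod q,\qquad \|\mathbf E\|\le(N-1)\varepsilon .
$$

*Proof.* The $N$-twisted extension $c$ of the columns of $\mathbf A$ satisfies $c_{j+N}=-c_j$. By (1), the $j$-th column of $\mathbf A\mathbf S^t$ is

$$
\sum_{0\le l<N}\mathbf S_{j,l}\,c_l=\sum_{0\le i\le j}s_ic_{j-i}-\sum_{j<i<N}s_ic_{N+j-i}=(s*c)_j .
$$

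Correctness and cost follow from Lemma 1 with $m=N$. ∎

**Trading keys for key switchings.** If all $N-1$ automorphism keys are available, the key switchings can be moved to the leaves of the recursion.

Consider sequences with $X^{km}c_{j+m}=c_j$ for some odd $k$. For $m=2n$, split $c$ into the two halves $\frac12(c_j\pm X^{kn}c_{j+n})$, without applying any automorphism. By the same exchange argument, the halves satisfy the condition with $(m,k)$ replaced by $(n,k)$ and $(n,k+N/n)$. Their convolutions are recombined by a sum, and by a difference times $X^{-kn}$. For $m=1$, we have $(s*c)_0=\sigma_k(s)\,c_0$, which takes one key switching, or none if $k=1$.

Starting from $(N,1)$, each odd $k<2N$ occurs at exactly one leaf. Theorem 1 therefore also holds with $N-1$ key switchings and the same error bound. This variant is essentially the algorithm of [Par25].

## 4 Reducing CC-MM to plaintext products

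Suppose that $\mathbf S\mathbf A+\mathbf B=\mathbf M$ and $\mathbf S\mathbf A'+\mathbf B'=\mathbf M'$ modulo $q$. The integer matrices $\mathbf M$ and $\mathbf M'$ are the scaled messages, including their input errors. We follow [Par25, BCH+26], grouping the terms as in [LQS+26, Section 9.2].

> **Algorithm 2** CC-MM
>
> **Require:** Column-wise encryptions $(\mathbf A,\mathbf B)$ and $(\mathbf A',\mathbf B')$ of $\mathbf M,\mathbf M'\in\mathbb Z^{N\times N}$, and a divisor $\Delta$ of $q$.
>
> **Require:** The keys of Algorithm 1 and the relinearization key.
>
> **Ensure:** A column-wise encryption $(\mathbf A'',\mathbf B'')$ of $\mathbf M\mathbf M'/\Delta$ modulo $q/\Delta$.
>
> 1. $(\mathbf U^t,\mathbf W^t)\leftarrow\mathsf{CMT}(\mathbf A'^{\,t},\mathbf B'^{\,t})$.
> 2. $(\mathbf D_0,\mathbf D_1)\leftarrow\mathsf{CMT}(\mathbf A\mathbf U,\mathbf A\mathbf W)$; $\ (\mathbf D_2,\mathbf D_3)\leftarrow\mathsf{CMT}(\mathbf B\mathbf U,\mathbf B\mathbf W)$.
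> 3. Return $\mathsf{Rescale}\big(\mathsf{KeySwitch}_{s^2}(\mathbf D_0)+(\mathbf D_1+\mathbf D_2,\ \mathbf D_3)\big)$, computed column by column.

**Theorem 2.** *Let $N\ge2$ be a power of two and $q$ be odd. Given the keys listed above, Algorithm 2 performs four Mod-PP-MM's of dimension $N$ modulo $q$, three C-MT's and $\widetilde O(N^2)$ other operations. Its total cost outside the four products is $\widetilde O(N^2)$. Its output satisfies $\mathbf S\mathbf A''+\mathbf B''=\mathbf M\mathbf M'/\Delta+\mathbf E \bmod q/\Delta$, for a real matrix $\mathbf E$ with*

$$
\|\mathbf E\|\le\frac{N\,(N\|\mathbf M\|+h+1)\,\varepsilon}{\Delta}+\frac{h+1}{2}.
$$

*Proof.* We have $\mathbf A'^{\,t}\mathbf S^t+\mathbf B'^{\,t}=\mathbf M'^{\,t}$ modulo $q$. Apply Theorem 1 to the three calls, and transpose the first resulting identity. This gives, modulo $q$,

$$
\begin{aligned}
\mathbf U\mathbf S^t+\mathbf W&=\mathbf M'+\mathbf E_0,\\
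\mathbf S\mathbf D_0+\mathbf D_1&=\mathbf A(\mathbf M'+\mathbf E_0)+\mathbf E_1,\\
\mathbf S\mathbf D_2+\mathbf D_3&=\mathbf B(\mathbf M'+\mathbf E_0)+\mathbf E_2,
\end{aligned}
$$

with $\|\mathbf E_i\|\le(N-1)\varepsilon$. Multiplying the second line by $\mathbf S$ on the left and adding the third, we obtain

$$
\mathbf S^2\mathbf D_0+\mathbf S(\mathbf D_1+\mathbf D_2)+\mathbf D_3=\mathbf M\mathbf M'+\mathbf M\mathbf E_0+\mathbf S\mathbf E_1+\mathbf E_2 \bmod q .
$$

The argument of $\mathsf{Rescale}$ encrypts the left-hand side with error at most $\varepsilon$. It therefore encrypts $\mathbf M\mathbf M'$ with error at most

$$
(N\|\mathbf M\|+h+1)(N-1)\varepsilon+\varepsilon\le N(N\|\mathbf M\|+h+1)\,\varepsilon .
$$

Rescaling gives the stated bound.

For the cost, the only matrix products are the four of Step 2. Each C-MT costs $\widetilde O(N^2)$ by Theorem 1, and Step 3 makes $N$ key switchings and $O(N^2)$ other operations. ∎

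**Precision.** Suppose that $\mathbf M\approx\Delta\mathbf M_0$ and $\mathbf M'\approx\Delta\mathbf M_0'$ for real matrices $\mathbf M_0,\mathbf M_0'$ with bounded entries. Then $\mathbf M\mathbf M'/\Delta\approx\Delta\,\mathbf M_0\mathbf M_0'$, which is the output specified in [BCH+26, Theorem 8]. For a ternary secret key, the added error is $O(N^2\varepsilon)$, which does not grow with $\Delta$.

**Other shapes.** The two extensions noted in [BCH+26] follow from the same proof.

- If the second operand is already encrypted row-wise, Step 1 is omitted. The operands may then have dimensions $N\times d$ and $d\times N$ for any $d$.
- For $d\times d$ matrices with $N\mid d$, replace $\mathbf S$ by $\mathbf I_{d/N}\otimes\mathbf S$ and apply $\mathsf{CMT}$ to each $N\times N$ block. This gives four Mod-PP-MM's of dimension $d$ and $\widetilde O(d^2)$ other operations, with $d\|\mathbf M\|$ in place of $N\|\mathbf M\|$ in the error bound.
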